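# The limits of plug-in testing near singularities and boundaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mitchell, Allman and Rhodes approximated the distribution of the likelihood ratio statistic near singularities and boundaries by one that depends on the true parameter, for which an estimate must be substituted. We ask how accurate the best estimator can make the level of the resulting test. We consider lower-dimensional semialgebraic submodels of a multinomial, tested against the saturated model, and all locally uniformly $\sqrt n$-consistent estimators. Near a point with a nonlinear tangent cone, no such estimator makes the null rejection probability converge uniformly to the nominal level $\alpha$, once $\alpha$ is small. If that cone has codimension one, the worst-case error is at least $(\frac12-o(1))\alpha$ as $\alpha\to0$, and the constant $\frac12$ is sharp. For the phylogenomic model T1 we find the least error exactly. For model T3, the least ratio of the largest to the smallest limiting null rejection probability is $\alpha^{-1/4+o(1)}$. For trinomial models we classify the points near which the error vanishes.

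## 1. Introduction

Likelihood ratio tests are usually calibrated with a $\chi^2$ distribution. At a singularity or boundary of the null model the limit may be different, and is determined by the tangent cone (Drton [7]). Mitchell, Allman and Rhodes [14] stressed that the difficulty extends to nearby points at every sample size. They replaced the tangent cone by the rescaled model itself, and computed the resulting distribution for two trinomial models of gene tree frequencies, T1 and T3. Since this distribution depends on the true parameter, they suggest substituting the maximum likelihood estimate (MLE), corrected for bias if need be. Our question is how much the choice of estimator can achieve.

The closest earlier work is that of Drton and Williams [8] on bootstrap likelihood ratio tests. They reduced the asymptotic size to a normal experiment, proved that the test is anti-conservative for convex cones, and computed sizes numerically in planar examples. Inconsistency of the bootstrap at a boundary was shown by Andrews [1], and Tuvaandorj [15] has recently characterized its consistency for likelihood ratio statistics by a shift invariance of the limit. Leeb and Pötscher [10] proved, for model selection, that a sampling distribution may have no uniformly consistent estimator. These results leave our question open. Errors in a random critical value can cancel, so a poorly estimated distribution need not give an inaccurate level. The restrictions on similar or unbiased tests in [4, 11, 13] apply to wider classes of tests, but concern exact limiting or finite-sample calibration rather than the size of the error.

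We prove lower bounds on that error which hold for all locally uniformly $\sqrt n$-consistent estimators at once, for lower-dimensional semialgebraic submodels of a multinomial. No convexity is assumed. At small levels every nonlinear tangent cone forces a positive error. In codimension one, the relative error is at least one half in the limit $\alpha\to0$. Model T1 attains this constant, and its optimal test uses none of the interpolating distributions of [14]: it switches between the two classical ones at a threshold. On the other hand, there are singular models for which the method of [14] is uniformly accurate while the $\chi^2$ test is not.

Section 2 gives definitions and the two motivating models. The main theorem is in Section 3. Sections 4 and 5 give sharp results for T3 and T1, and Section 6 treats all trinomial models. Section 7 discusses the scope of the bounds. The remaining proofs are in the appendices.

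## 2. Definitions and examples

Let $\Theta=\Delta^k$ be the open simplex of the multinomial model with $k+1$ categories. Throughout, the null model $\Theta_0$ is semialgebraic, closed in $\Theta$, and of dimension less than $k$. We write $\Lambda_n$ for the likelihood ratio statistic for $\Theta_0$ within $\Theta$, based on $n$ independent observations. Standard facts on semialgebraic sets can be found in [6].

Fix $\theta_0\in\Theta_0$. We identify $\Theta$ with an open subset of $\mathbb R^k$ by affine coordinates in which $\theta_0=0$ and the Fisher information $\mathcal I(\theta_0)$ is the identity. Let $Z\sim\mathcal N(0,I)$, and let $d_S(y)=d(y,S)$ be the Euclidean distance from $y$ to a set $S$. The approximation of [14, Theorem 3.1] to $\Lambda_n$ at $\theta\in\Theta_0$ is
$$W_{n,\theta}=d\left(Z,\ \sqrt n\,\mathcal I(\theta)^{1/2}(\Theta_0-\theta)\right)^2 .$$
As in the applications of [14], we omit a term for the distance to the rescaled simplex, which vanishes with probability tending to one. For $\alpha\in(0,1)$, let $q_n(\theta)$ be the upper $\alpha$-quantile of $\sqrt{W_{n,\theta}}$.

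A *null sequence* is a sequence $\theta_n\in\Theta_0$ with $\theta_n\to\theta_0$.

**Definition 2.1.** A *plug-in test* rejects when $\Lambda_n>q_n(\tilde\theta_n)^2$. Here $\tilde\theta_n$ is any $\Theta_0$-valued estimator such that $\sqrt n(\tilde\theta_n-\theta_n)=O_P(1)$ under every null sequence. It may be randomized, and may depend on $\alpha$ and $\theta_0$.

For a plug-in test, let $\beta^+$ and $\beta^-$ be the supremum and infimum of all subsequential limits of its rejection probability along null sequences. The least attainable error near $\theta_0$ is
$$\mathcal E(\alpha)=\inf\ \max\left(\beta^+-\alpha,\ \alpha-\beta^-\right),$$
where the infimum is over all plug-in tests. Thus $n\to\infty$ first in all statements about small $\alpha$.

We put $z=\sqrt{2\log(1/\alpha)}$, and define $a>0$ by $P(\chi_1^2>a^2)=\alpha$. Then $a\le z$, and $a/z\to1$ as $\alpha\to0$.

**Example 2.2 (Model T1).** Under the multispecies coalescent on a given three-species tree, the probabilities of the three gene tree topologies range over
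$$\Theta_0=\{p\in\Delta^2: p_1\ge p_2=p_3\}.$$
We take $\theta_0$ to be the boundary point $(\frac13,\frac13,\frac13)$. The tangent cone is a ray, which we draw as $\{(0,\mu):\mu\ge0\}$.

**Example 2.3 (Model T3).** If the species tree is unspecified, $\Theta_0$ is the union of the three copies of T1 obtained by permuting coordinates. We take the same $\theta_0$, now a singularity. The tangent cone consists of the vertical ray and its rotations by $\pm120^\circ$.

The tangent cone does not describe every way of approaching $\theta_0$. Say that sets converge if their distance functions converge locally uniformly. A *local limit* is a closed set that is the limit of $\lambda_j(\Theta_0-\theta_j)$ for a null sequence $\theta_j$ and some $\lambda_j\to\infty$. After passing to a subsequence, the $\lambda_j$ may be taken to be square roots of increasing integers. By the Arzelà–Ascoli theorem, every such sequence of sets has a convergent subsequence.

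The family $\mathcal L$ of local limits is closed under limits and under $S\mapsto\lambda(S-h)$, for $\lambda>0$ and $h\in S$. It contains the tangent cone $C$ at $\theta_0$, which is a closed semialgebraic cone of dimension less than $k$ [7, Section 3.2].

## 3. Lower bounds for plug-in tests

Whatever estimator is used, the critical value lies between the smallest and largest quantiles belonging to nearby null points. This constraint alone gives the following theorem.

**Theorem 3.1.** *In the setting of Section 2, suppose that the tangent cone $C$ at $\theta_0$ is not a linear space.*

*(a) $\mathcal E(\alpha)>0$ for all sufficiently small $\alpha$, and for every $\alpha$ if $C\ne-C$.*

*(b) Suppose also that $\dim C=k-1$. As $\alpha\to0$, uniformly over plug-in tests with $\beta^+\le2\alpha$,*
$$\beta^-\le\max(\beta^+-\alpha,\,0)+o(\alpha).\tag{1}$$
*In particular, $\mathcal E(\alpha)\ge(\frac12-o(1))\alpha$.*

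In case (b), a plug-in test that respects its level must therefore have $\beta^-=o(\alpha)$.

We use four lemmas, proved in Appendix A. Write $P_h$ and $E_h$ for probability and expectation under $Y\sim\mathcal N(h,I)$.

**Lemma 3.2.** *There is $\kappa>0$ such that, for every $S\in\mathcal L$, each closed ball of radius $r$ contains a point with $d_S\ge\kappa r$. All level sets of $d_S$ have measure zero. For $h\in S$ there is a unique $q_S(h)$ with $P_h(d_S>q_S(h))=\alpha$. It is continuous in $(S,h)$, is at most the upper $\alpha$-quantile of $\|Z\|$, and is at least $\kappa z-O(1)$, uniformly in $S$ and $h$.*

Given $S\in\mathcal L$, put $c_-=\inf_{h\in S}q_S(h)$ and $c_+=\sup_{h\in S}q_S(h)$. The next lemma is a reduction to a normal experiment, in the manner of [3, 8].

**Lemma 3.3.** *For every plug-in test and $S\in\mathcal L$ there is a measurable $\psi$ with*
$$\mathbf 1\{d_S>c_+\}\le\psi\le\mathbf 1\{d_S>c_-\}\ \text{ a.e.},\qquad \beta^-\le E_h\psi\le\beta^+\ \text{ for all }h\in S.\tag{2}$$
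*If $\sqrt n(\Theta_0-\theta_n)\to S$ along a subsequence, $\psi$ can be chosen so that the rejection probability at $\theta_n$ tends to $E_0\psi$ along a further subsequence.*

There are two quantitative obstructions. The first arises at a null point that is surrounded by other null points.

**Lemma 3.4.** *Let $S\in\mathcal L$, $h\in S$, $0<r\le c_-$ and $\sigma\ge1$. Suppose that $\{d_S\ge r\}$ is at distance at least $\sigma r$ from $h$. Then for small $\alpha$ every plug-in test satisfies*
$$\beta^-\le Az^{2k}e^{-(\sigma^2-1)r^2/2}\,\beta^++\alpha^2,\tag{3}$$
*where $A$ and the range of $\alpha$ depend only on $k$. Consequently, if some $S\in\mathcal L$ meets the interior of its convex hull, there is $\delta>0$ such that $\beta^-\le\alpha^\delta\beta^++\alpha^2$ for all small $\alpha$ and all plug-in tests.*

The second arises at a corner or an edge.

**Lemma 3.5.** *Suppose that $\mathcal L$ contains $L\oplus K$, where $L$ is a linear space and $K\ne\{0\}$ is a closed cone in $L^\perp$ with $K\smallsetminus\{0\}\subset\{y:w\cdot y>0\}$ for some $w$. Then (1) holds.*

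*Proof of Theorem 3.1.* (a) Suppose $\mathcal E(\alpha)=0$. By Lemma 3.3 and weak-\* compactness in $L^\infty$, some $\psi$ satisfies the first condition of (2) for $S=C$ and has $E_h\psi=\alpha$ for all $h\in C$.

The function $h\mapsto E_h\psi$ is real analytic. If $v\notin C$, then $d_C(tv)\to\infty$ and so $E_{tv}\psi\to1$ as $t\to\infty$. Analytic continuation, as in Lehmann [11], now has two consequences. First, $C=-C$, which proves the assertion about every $\alpha$. Second, $C$ has empty interior in its linear span $V$, because $C\ne V$. Put $m=k-\dim V$ and $q_0=q_C(0)$.

Choose $h_j\in C$ with $q_C(h_j)\to c_-$. Along a subsequence, $C-h_j$ converges to some $S\subset V$, and $\psi(h_j+\cdot)$ converges weak-\* to some $\psi'$. Then $q_S(0)=c_-$ and $\psi'\le\mathbf 1\{d_S>c_-\}$ a.e. Since normal densities are continuous in $L^1$ as functions of the mean, $E_h\psi'=\alpha$ for all $h\in S$. Taking $h=0$ forces $\psi'=\mathbf 1\{d_S>c_-\}$ a.e. Hence
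$$P_h(d_S>c_-)=\alpha\quad\text{for every }h\in S.$$

Since $\dim C<\dim V$, the proof of Lemma 3.2 applies within $V$ and shows that $d_S$ is unbounded on $V$. Take $x\in V$ with $R=d_S(x)$ large. Let $h\in S$ be a nearest point to $x$, and put $u=(x-h)/R$. Writing $Z=Z_V+Z_\perp$, we have
$$d_S(h+Z)^2=\|Z_\perp\|^2+d_S(h+Z_V)^2,\qquad d_S(h+Z_V)\ge R-\|Ru-Z_V\|.$$
The last expression converges in distribution to a standard normal as $R\to\infty$, and is independent of $Z_\perp$. Therefore
$$\alpha\ge\tfrac12P(\chi^2_{m+1}>c_-^2)\ge\tfrac12P(\chi^2_{m+1}>q_0^2).\tag{4}$$

On the other hand, $C$ is symmetric and spans $V$. Every unit vector of $V$ thus has a positive inner product with some element of $C$. By compactness there is $\eta\in(0,1)$ with $d_C(v)^2\le\eta\|v\|^2$ on $V$. With independent summands, this gives
$$\alpha=P_0(d_C>q_0)\le P(\chi^2_m+\eta\chi^2_{k-m}>q_0^2).\tag{5}$$

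We claim that $P(\chi^2_m+\eta\chi^2_{k-m}>s)=o(P(\chi^2_{m+1}>s))$ as $s\to\infty$. This is clear for $m=0$. For $m\ge1$, the estimate $P(\chi^2_m>s)\asymp(1+s)^{m/2-1}e^{-s/2}$ gives a constant $A$ with
$$P(\chi^2_m>s-w)\le A(1+w)^{1/2}e^{w/2}P(\chi^2_m>s)\qquad(s,w\ge0).$$
The factor involving $w$ has finite expectation for $w=\eta\chi^2_{k-m}$, and the claim follows. Since $q_0\to\infty$ as $\alpha\to0$, (4) and (5) are incompatible for small $\alpha$.

(b) If $C$ meets the interior of its convex hull, Lemma 3.4 gives (1). Otherwise $C$ lies in the boundary $\Gamma$ of a closed convex semialgebraic cone $K'\ne\mathbb R^k$ with nonempty interior. For $K'$ take the closed convex hull of $C$, or a half-space if that hull lies in a hyperplane.

Suppose $C=\Gamma$. Write $K'=L\oplus K''$, where $L$ is its lineality space and $K''\subset L^\perp$ is pointed. Then $C=L\oplus\partial K''$, and $\partial K''\ne\{0\}$ because $C$ is not linear. Lemma 3.5 applies.

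Suppose $C\ne\Gamma$. Point the last coordinate axis into the interior of $K'$. Then $\Gamma$ is the graph of a sublinear semialgebraic function $g$ on $\mathbb R^{k-1}$. The cone $C$ is the part of this graph over a closed semialgebraic set $D\ne\mathbb R^{k-1}$, and $D$ has interior points because $\dim C=k-1$.

Stratify $\mathbb R^{k-1}$ compatibly with $D$, so that $g$ is $C^1$ on each stratum. Strata of dimension at most $k-3$ cannot separate the interior of $D$ from its complement. So some $(k-2)$-dimensional stratum has a point $x$ near which $D$ is exactly one closed side of that stratum.

The tangent cone of $C$ at $(x,g(x))$ belongs to $\mathcal L$. It is the graph of the directional derivative $g'(x;\cdot)$ over a half-space $H$. This derivative is sublinear, and is linear on $\partial H$. Hence $g'(x;v+l)=g'(x;v)+g'(x;l)$ for $l\in\partial H$. The graph is therefore the orthogonal sum of a linear space and a ray, and Lemma 3.5 applies again.

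Finally, a test with error $\varepsilon\le\alpha$ satisfies $\alpha-\varepsilon\le\varepsilon+o(\alpha)$ by (1). ∎

The proof of Lemma 3.3 uses only the limits of the statistic and its quantiles. All our results are therefore unchanged if $q_n(\theta)$ is the exact quantile of $\sqrt{\Lambda_n}$ under $\theta$, as in a parametric bootstrap from $\tilde\theta_n$. They also hold for any statistic equal to $\Lambda_n+o_P(1)$ along null sequences. This includes the power-divergence statistics suggested in [14], evaluated at the null MLE.

## 4. Application to Model T3

The singularity of T3 lies in the interior of the convex hull of the model, so Lemma 3.4 applies. Here it gives the correct exponent. The following is proved in Appendix B.

**Proposition 4.1.** *For model T3 near its singularity, as $\alpha\to0$,*
$$\inf\frac{\beta^+}{\beta^-}=\alpha^{-1/4+o(1)},$$
*where the infimum is over all plug-in tests. In particular, $\mathcal E(\alpha)\ge(1-o(1))\alpha$, and plug-in tests with $\beta^+\le\alpha$ have $\beta^-\le\alpha^{5/4+o(1)}$.*

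No plug-in test for T3 therefore has null rejection probabilities within a fixed factor of $\alpha$ as $\alpha\to0$. Small levels are the relevant ones when the test is applied to many sets of species with a correction for multiplicity.

## 5. Application to Model T1

For T1 the optimization can be solved at every level. Define $b>a$ and $\gamma<\alpha$ by
$$\tfrac12P(\chi^2_1>b^2)+\tfrac12P(\chi^2_2>b^2)=\alpha,\qquad\gamma=P(\chi_1^2>b^2).$$
Let $n_1$ be the count in the first category. For $t\ge0$, the *threshold test* compares $\Lambda_n$ with $a^2$ if $3n_1-n>t\sqrt{2n}$, and with $b^2$ otherwise. Switching between a standard and a least favorable critical value is a familiar device; see, for example, Andrews and Cheng [2]. We show that here no estimator does better.

When $\sqrt n\,\theta_n\to(0,\mu)$, the rejection probability of the threshold test tends to
$$\beta_t(\mu)=P\left(Z_1^2+\min(Z_2+\mu,0)^2>b^2\right)+(\alpha-\gamma)\,\Phi(\mu-t),\tag{6}$$
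where $\Phi$ is the standard normal distribution function. Appendix C proves this and the next result.

**Proposition 5.1.** *Consider model T1 near its boundary point. For each $\alpha\in(0,1)$ there is a unique $t_\alpha>0$ with*
$$(\alpha-\gamma)\Phi(-t_\alpha)=\alpha-\inf_{\mu\ge0}\beta_{t_\alpha}(\mu).$$
*The common value equals $\mathcal E(\alpha)$, and is the error of the threshold test with $t=t_\alpha$. Moreover, $\mathcal E(\alpha)<\alpha/2$ for every $\alpha$, and $\mathcal E(\alpha)/\alpha\to\frac12$ as $\alpha\to0$.*

The constant in Theorem 3.1(b) thus cannot be improved. As an illustration, numerical evaluation at $\alpha=0.05$ gives $t_\alpha\approx0.6$ and $\mathcal E(\alpha)\approx0.007$.

## 6. Classifying trinomial models

Let $k=2$. Near $\theta_0$, the set $\Theta_0\smallsetminus\{\theta_0\}$ is a finite union of half-branches, whose tangent rays make up $C$. Rotate a given tangent ray to the positive $x$-axis. The half-branches tangent to it are then graphs $y=f_i(x)$, for small $x>0$, of convergent Puiseux series with exponents greater than $1$. The *order of contact* of two of them is the leading exponent of $f_i-f_j$.

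Call $\theta_0$ *binary* if $C$ is a linear space and no three half-branches with a common tangent ray have all three orders of contact equal. Orders of contact arrange such half-branches in a rooted tree, as in Kuo and Lu [9], and the second condition says that these trees are binary.

**Theorem 6.1.** *Let $\Theta_0\subset\Delta^2$ be relatively closed and semialgebraic, of dimension at most one.*

*(a) If $\theta_0$ is binary, every plug-in test has $\beta^+=\beta^-=\alpha$, for every $\alpha$.*

*(b) Otherwise, $\mathcal E(\alpha)\ge(\frac12-o(1))\alpha$ as $\alpha\to0$.*

*Proof.* We first find the limits of $\lambda_j(\Theta_0-\theta_j)$, passing to subsequences as needed. If $\lambda_j\theta_j\to h$, the limit is $C-h$.

If $\lambda_j\|\theta_j\|\to\infty$, we may assume that the points $\theta_j=(x_j,y_j)$ lie on one half-branch, tangent to the positive $x$-axis. After rescaling, half-branches with other tangent rays leave every bounded set. Since $f_i'(x)\to0$ as $x\to0$, each remaining half-branch either does the same or converges to the horizontal line at height $\lim_j\lambda_j(f_i(x_j)-y_j)$.

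Three distinct finite heights can occur only if the three differences of the corresponding $f_i$ have the same leading exponent. Conversely, suppose $f_1,f_2,f_3$ have a common order of contact $\nu>1$. Then $y_j=f_1(x_j)$ and $\lambda_j=x_j^{-\nu}$ give three distinct finite heights.

If $\theta_0$ is binary, every local limit $S$ is therefore a point, a line, or two parallel lines. The isometries preserving $S$ act transitively on it, so $q_S$ is constant. Then (2) forces $E_0\psi=\alpha$, and the last assertion of Lemma 3.3 gives (a).

If $C$ is not linear, it has dimension one and Theorem 3.1(b) applies. In the remaining case some local limit contains three parallel lines. The middle one lies in the interior of the convex hull, and Lemma 3.4 gives $\mathcal E(\alpha)\ge(1-o(1))\alpha$. ∎

**Example 6.2 (Two or three tangent branches).** Consider the models $y^2=x^4$ and $y(y^2-x^4)=0$. In both, every tangent cone is a line, so $\Lambda_n$ is asymptotically $\chi^2_1$ at every fixed null point.

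In the first model the origin is binary, and the method of [14] is uniformly accurate near it. The $\chi^2_1$ test is not, since it is strictly conservative along sequences whose local limit is two lines. In the second model all three orders of contact equal $2$, and $\mathcal E(\alpha)\ge(1-o(1))\alpha$.

For trinomial models, the lower bounds hold even if $\tilde\theta_n$ is only required to converge in probability to $\theta_0$ along null sequences. This covers estimators that shrink a slowly contracting neighborhood to the singularity. Indeed, Lemma 3.3 then holds with $c_\pm$ the extremes of $q_S(0)$ over all $S\in\mathcal L$. The second part of Lemma 3.4 needs only the uniform lower bound of Lemma 3.2. Lemma 3.5 is applied in the plane only to $C$, and uses only $c_+$. That value is unchanged, because a union of parallel lines has $q_S\le a\le\sup q_C$. For T1 and T3, $c_-$ is unchanged as well.

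## 7. Discussion

The approximation of [14] captures the distribution of the likelihood ratio statistic along every null sequence. The error studied here comes entirely from estimating the parameter. At the points covered by our lower bounds, neither bias correction nor a parametric bootstrap removes it. For trinomial models there is no intermediate case: the error either vanishes at all levels, or is at least half the nominal level in the limit of small levels.

The bounds concern plug-in tests. They do not cover procedures that alter the level at which the quantile is taken, such as those of Berger and Boos [5] and McCloskey [12], or that use an essentially different statistic. For T1, the usual test of $p_2=p_3$ is uniformly accurate near the boundary, at the cost of having no power along the continuation of the null segment.

In higher codimension, Theorem 3.1(a) gives a positive error, and Lemmas 3.4 and 3.5 give explicit bounds whenever their hypotheses hold. We have not determined the best general constant there, nor extended the classification of Theorem 6.1 beyond three categories.

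## Appendix A: Proofs of the lemmas

*Proof of Lemma 3.2.* The set $\Theta_0$ lies in the zero set of a nonzero polynomial, of degree $N$ say. Rescaling, normalizing coefficients and taking a limit shows that each $S\in\mathcal L$ lies in the zero set of a nonzero polynomial $F$ of degree at most $N$. In particular, $S$ has measure zero.

Equivalence of norms on polynomials of degree at most $N$ gives $\kappa=\kappa(k,N)\le1$ with
$$\sup_{B(x,2r)}\|\nabla F\|\le(\kappa r)^{-1}\sup_{B(x,r)}|F|.$$
So $d_S\ge\kappa r$ at a maximizer of $|F|$ on the closed ball $B(x,r)$.

The positive level sets of $d_S$ have measure zero, since $\|\nabla d_S\|=1$ a.e. off $S$, while the gradient vanishes a.e. on a level set. Also, $d_S$ takes every nonnegative value. The distribution function of $d_S(Y)$ is thus continuous and strictly increasing on $[0,\infty)$. Its quantiles are unique, and are the limits of the corresponding quantiles for any sets converging to $S$ and means converging to $h$.

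The upper bound follows from $d_S(h+Z)\le\|Z\|$. For the lower bound put $q=q_S(h)$. The set $\{d_S\ge q\}$ contains a unit ball centered within $(q+1)/\kappa$ of $h$. Hence $\alpha$ is at least a constant times $\exp\left(-\frac12((q+1)/\kappa+1)^2\right)$, which gives $q\ge\kappa z-O(1)$. ∎

*Proof of Lemma 3.3.* Work along a subsequence on which $\sqrt n(\Theta_0-\theta_n)\to S$. Let $\hat p_n$ be the vector of sample frequencies, and put $Y_n=\sqrt n(\hat p_n-\theta_n)$. Under $\theta_n$, $Y_n$ converges in distribution to $\mathcal N(0,I)$.

We have $\Lambda_n=2n\inf_{\theta\in\Theta_0}\mathrm{KL}(\hat p_n\,\|\,\theta)$. By Pinsker's inequality and comparison with $\theta=\theta_n$, only points $\theta=\theta_n+h/\sqrt n$ with $h=O_P(1)$ matter. For these, Taylor expansion gives $2n\,\mathrm{KL}(\hat p_n\,\|\,\theta)=\|Y_n-h\|^2+o_P(1)$, uniformly on bounded sets of $h$. Thus
$$\Lambda_n=d_S(Y_n)^2+o_P(1).\tag{7}$$

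If $\theta_n+h_n/\sqrt n\in\Theta_0$ and $h_n\to h$, then $h\in S$ and $q_n(\theta_n+h_n/\sqrt n)\to q_S(h)$. Tightness of $\sqrt n(\tilde\theta_n-\theta_n)$ therefore gives
$$c_--o_P(1)\le q_n(\tilde\theta_n)\le c_++o_P(1).$$

Let $J_n$ be the indicator of rejection. Along a further subsequence, $(Y_n,J_n)$ converges in distribution to some $(Y,J)$. Put $\psi(Y)=E[J\mid Y]$. The last two displays and Lemma 3.2 give the first part of (2).

Given $h\in S$, choose $h_n\to h$ with $\theta_n+h_n/\sqrt n\in\Theta_0$. The log-likelihood ratio of this point to $\theta_n$ is $h\cdot Y_n-\|h\|^2/2+o_P(1)$. By Le Cam's third lemma [16, Theorem 6.6], the rejection probability there tends to $E[Je^{h\cdot Y-\|h\|^2/2}]=E_h\psi$. This gives the remaining assertions. ∎

*Proof of Lemma 3.4.* Suppose $d_S(y)\ge r$. Moving from $y$ toward $h$ by the distance $d_S(y)-r$ does not leave $\{d_S\ge r\}$. So $\|y-h\|\ge d_S(y)+(\sigma-1)r$, and
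$$\|y-h\|^2-d_S(y)^2\ge(\sigma^2-1)r^2.\tag{8}$$

Partition $\{d_S\ge r\}\cap B(h,2z)$ into $O(z^{2k})$ cells of diameter at most $1/z$. Choose $y_i$ in the $i$th cell, and let $h_i\in S$ be a nearest point to it. The function $\log(dP_h/dP_{h_i})$ is affine, with gradient of norm $\|h-h_i\|\le4z$. By (8), it is at most $4-(\sigma^2-1)r^2/2$ on the cell.

For $\psi$ as in (2), each cell thus contributes at most $e^{4-(\sigma^2-1)r^2/2}\beta^+$ to $E_h\psi$. The complement of $B(h,2z)$ contributes at most $\alpha^2$ for small $\alpha$, and $\psi$ vanishes a.e. on $\{d_S<r\}$. This proves (3).

Now let $h\in S$ be interior to the convex hull of $S$, and hence to that of finitely many points $s_i\in S$. Then $\max_iu\cdot(s_i-h)$ is bounded below by a positive constant over unit vectors $u$. For some large $r$, it follows that $d_S<r$ on the whole closed ball $B(h,r)$. So $\{d_S\ge r\}$ is at distance $\sigma r$ from $h$, with $\sigma>1$.

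Dilating $S$ preserves $\sigma$ and membership in $\mathcal L$, so we may arrange that $r=\kappa z/2$. By Lemma 3.2, $r\le c_-$ for small $\alpha$. Then (3) gives the result for any $\delta<(\sigma^2-1)\kappa^2/4$. ∎

*Proof of Lemma 3.5.* Write $d$ for the distance to $L\oplus K$. It depends only on the component in $L^\perp$, so in the following tail estimates we may take $L=\{0\}$.

Write $Z=RU$, with $R=\|Z\|$ and $U$ an independent uniform unit vector. Put
$$G(c)=P(R>c),\qquad s(U)=\max\{U\cdot v:v\in K,\ \|v\|=1\},\qquad\omega=P(s(U)\le0).$$
The half-space assumption gives $\omega>0$. Since $d(Z)=R$ when $s(U)\le0$, we have $P_0(d>c)\ge\omega G(c)$. We claim that as $c\to\infty$,
$$\sup_{h\in K}P_h(d>c)\le(\omega+o(1))G(c),\qquad P_h(d>c)=o(G(c))\ \text{ if }h\in K,\ c\|h\|\to\infty.\tag{9}$$

The event $d(h+Z)>c$ implies $R>c$, and also
$$R^2-c^2>2RU\cdot(g-h)-\|g-h\|^2\quad\text{for all }g\in K.$$
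Conditionally on $R>c$, the variable $R^2-c^2$ is tight as $c\to\infty$. Consider any sequence of pairs $(c,h)$ with $c\to\infty$, and fix a large $M$.

If $c\|h\|\to\infty$, take $g=h\pm Mh/(c\|h\|)$. The inequality gives $R^2-c^2>2M|U\cdot h|/\|h\|-o(1)$. The upper limit of its conditional probability tends to zero as $M\to\infty$.

If $c\|h\|\le M_0$, take $g=Mv/c$, where $v$ attains $s(U)$. The inequality gives $R^2-c^2>2(Ms(U)-M_0)-o_P(1)$. Letting $M\to\infty$ bounds the upper limit of the conditional probability by $\omega$. The two cases prove (9).

As $\alpha\to0$ we have $c_+\to\infty$. Applying (9) at points whose quantiles approach $c_+$ gives $\alpha\le(\omega+o(1))G(c_+)$. Also, $\omega G(c_+)\le P_0(d>c_+)\le\alpha$. For a unit vector $u\in K$ and fixed $t\in(0,1)$, we conclude that
$$P_0(d>c_+)=\alpha-o(\alpha),\qquad P_{tu}(d>c_+)=o(\alpha).$$

Take $\psi$ as in (2), and put $\xi=\psi-\mathbf 1\{d>c_+\}\ge0$. The function
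$$f(t)=E_0\left[\xi(Y)e^{tu\cdot Y}\right]=e^{t^2/2}E_{tu}\xi$$
is nonnegative and convex. It satisfies $f(0)\le\beta^+-\alpha+o(\alpha)$ and $f(1)\le e^{1/2}\beta^+\le4\alpha$. Therefore
$$\beta^-\le E_{tu}\psi\le f(t)+o(\alpha)\le\beta^+-\alpha+4t\alpha+o(\alpha).$$
The remainders do not depend on the test, and $t$ is arbitrary, so (1) follows. ∎

## Appendix B: Model T3

We prove Proposition 4.1. Write $d=d_C$ and $q_0=q_C(0)$. By symmetry it suffices to consider means $h=(0,\mu)$ with $\mu\ge0$. We have $d(x,y)=|x|$ when $|x|\le\sqrt3\,y$, and $d(v)\le\frac{\sqrt3}2\|v\|$ for all $v$. Along null sequences with $\sqrt n\|\theta_n\|\to\infty$, every local limit is a line. By Lemma 3.3 the rejection probability then tends to $\alpha$, so $\beta^+\ge\alpha$ for every plug-in test.

The point $(r,\max(\mu,r/\sqrt3))$ has $d=r$ and lies within $2r/\sqrt3$ of $h$. The last step in the proof of Lemma 3.2 thus applies with $\kappa=\sqrt3/2$. Since $P(\|Z\|>z)=\alpha$ in the plane,
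$$\tfrac{\sqrt3}2z-O(1)\le c_-\le q_0\le\tfrac{\sqrt3}2z.$$
Apply (3) with $h=0$, $\sigma=2/\sqrt3$ and $r=c_-$. The exponential factor is $e^{-z^2/8+O(z)}=\alpha^{1/4+o(1)}$, and $\alpha^2\le\alpha\beta^+$. Hence $\beta^-\le\alpha^{1/4+o(1)}\beta^+$ for all plug-in tests.

For the converse, let $\tilde\theta_n=\theta_0$ if $\sqrt n\|\hat p_n\|\le M$, and let $\tilde\theta_n$ be the null MLE otherwise. Take $\alpha$ small enough that $q_0<a-1$. Since $q_C(h)\to a$ as $\|h\|\to\infty$, we can choose $M\ge2z$ so that $|q_C(h)-a|<1$ whenever $\|h\|\ge M-c_+$.

It remains to consider sequences with $\sqrt n\,\theta_n\to(0,\mu)$. In the limit, an observation $Y$ with $\|Y\|>M$ either has $d(Y)>c_+$, or has its nearest null points at distance at least $M-c_+$ from the origin. The limiting test therefore rejects only on $\{d\ge q_0\}$, and always rejects on
$$\{\|Y\|<M,\ d>q_0\}\ \cup\ \{d>a+1\}.$$
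The first fact gives $\beta^+\le P(\|Z\|\ge q_0)=\alpha^{3/4+o(1)}$.

For small $\alpha$, the displayed set contains a unit disc centered within $z+O(1)$ of $(0,\mu)$. Its center can be taken to be $(q_0+2)(1,1/\sqrt3)$ if $\mu\le z$, and $(a+3,\mu)$ if $\mu>z$. Hence $\beta^-\ge\alpha^{1+o(1)}$, which completes the proof. ∎

## Appendix C: Model T1

We prove (6) and Proposition 5.1. Here $d(x,y)^2=x^2+\min(y,0)^2$, and we write $E_\mu$ for expectation with mean $(0,\mu)$. The quantile $q(\mu)=q_C((0,\mu))$ decreases from $b$ to $a$, so $c_+=b$ and $c_-=a$.

The statistic $(3n_1-n)/\sqrt{2n}$ is the second coordinate of $\sqrt n\,\hat p_n$. By (7), the threshold test has the limit
$$\psi_t=\mathbf 1\{d>b\}+\mathbf 1\{a<d\le b,\ y>t\}.$$
Since $d=|x|$ for $y>t\ge0$, taking expectations gives (6). If instead $\sqrt n\|\theta_n\|\to\infty$, the rejection probability tends to $\alpha=\lim_{\mu\to\infty}\beta_t(\mu)$.

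We first show that $\beta_t$ is largest at $\mu=0$, where it equals $\alpha+(\alpha-\gamma)\Phi(-t)$. The conditional rejection probability $g_t(y)=E[\psi_t\mid y]$ is nonincreasing for $y\le t$, and equals $\alpha<\beta_t(0)$ for $y>t$. So $g_t-\beta_t(0)$ changes sign once, from positive to negative, at some $y_*$. For $\mu\ge0$,
$$(g_t(y)-\beta_t(0))(e^{\mu y}-e^{\mu y_*})\le0.$$
Integrating against the standard normal density gives $\beta_t(\mu)\le\beta_t(0)$.

The largest excess and the largest deficit of the threshold test are therefore
$$\varepsilon_+(t)=(\alpha-\gamma)\Phi(-t),\qquad\varepsilon_-(t)=\alpha-\inf_{\mu\ge0}\beta_t(\mu).$$
Both are continuous. The first decreases strictly to $0$. The second is nondecreasing and tends to $\alpha-\gamma$, as one sees by taking $\mu=t/2$.

The function $\beta_0$ is continuous, exceeds $(\alpha+\gamma)/2$ everywhere, and tends to $\alpha$. Hence $\varepsilon_-(0)<(\alpha-\gamma)/2=\varepsilon_+(0)$. There is thus a unique $t=t_\alpha>0$ with $\varepsilon_+(t)=\varepsilon_-(t)$. Call the common value $\varepsilon$; it is less than $\alpha/2$.

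Consider any plug-in test with $\beta^+\le\alpha+\varepsilon$, and take $\psi$ as in (2). Then $E_0\psi\le E_0\psi_t$. Also, $\psi_t-\psi$ is nonnegative for $y>t$ and nonpositive for $y\le t$, almost everywhere. The Neyman–Pearson argument gives, for all $\mu\ge0$,
$$e^{\mu^2/2}E_\mu(\psi_t-\psi)=E_0\left[(\psi_t-\psi)e^{\mu y}\right]\ge e^{\mu t}E_0(\psi_t-\psi)\ge0.$$
So $\beta^-\le\inf_\mu\beta_t(\mu)=\alpha-\varepsilon$. This proves $\mathcal E(\alpha)\ge\varepsilon$.

For the reverse inequality, let $\tilde\theta_n=\theta_0$ if $3n_1-n\le t\sqrt{2n}$. Otherwise move the null MLE a distance $M/\sqrt n$ away from $\theta_0$ along the segment, which is possible with probability tending to one. This defines a plug-in test. Its limiting critical value is $b$ for $y\le t$, and lies in $[a,q(M)]$ for $y>t$. Its limiting rejection probabilities differ from those of the threshold test by at most $P(a<|Z_1|\le q(M))$, which tends to zero as $M\to\infty$. Hence $\mathcal E(\alpha)=\varepsilon<\alpha/2$, and Theorem 3.1(b) gives $\mathcal E(\alpha)/\alpha\to\frac12$. ∎
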